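\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{proposition}{{\bf Proposition}}
\newcommand{\eps}{\epsilon}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}[1]{\medskip\noindent{\large\bf Proof of #1}\par\smallskip}
\def\done{\hspace*{\fill}\rule{1.8mm}{2.5mm}\par\medskip}

\title{Limits of Inferring Rating Sufficiency: Twin Catalogs, Rating Levels and the Forecast Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie and Lui bounded the number of ratings that the majority rule needs, and used historical data to infer how this number is distributed over a web site's products. We determine how far such inference can be pushed. Suppose that $N$ products are drawn independently from an arbitrary unknown catalog, and each receives $n$ independent ratings on $m$ levels. For which $k$ can one estimate, to a fixed accuracy, the {\em reliability that the majority rule would have with $k$ ratings}? Up to a power of $1+\ln\min\{m,n\}$, the worst-case horizon is
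\[
 n+\frac{nL}{\sqrt m}+(nL)^{2/3},\qquad L=\min\{n,\ln N\}.
\]
Beyond it, we construct two catalogs that the data cannot separate, although the majority rule is almost always right on one and right at most about half the time on the other. Below it, we give an estimator, provided that $N$ and $k$ exceed a constant. The same horizon governs the distribution of Xie and Lui's bound. For fixed $m$ our bounds match up to constants. With unlimited products, the horizon falls from $n^2$ on a binary scale to about $n^{4/3}$ on an unlimited one.
\end{abstract}

\section{Introduction}

Rating sites often summarize a product by its most frequent rating. Xie and Lui \cite{XL} showed that this {\em majority rule} finds the true label with probability at least $1-\delta$ once the product has
\begin{equation}\label{eq:XL}
 n'=12H\ln\frac m\delta,\qquad H=\frac{\alpha_{(1)}}{(\alpha_{(1)}-\alpha_{(2)})^2},
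\end{equation}
ratings. Here $\alpha_{(1)}\ge\alpha_{(2)}$ are the two largest of the $m$ rating probabilities. They then substituted empirical frequencies into (\ref{eq:XL}), plotted the distribution of $n'$ for three web sites, and measured how often the majority rule was reliable. To keep the frequencies accurate, they used only items with at least 400 ratings.

Some of the resulting statements reach well past that cutoff. For example, a third of the selected hotels are reported to need more than 1200 ratings. Such a statement concerns a whole catalog, so pooling many products might justify it even when no single product has enough data. This raises two questions: (a) {\em How far beyond the observed number of ratings can any method assess sufficiency?} (b) {\em How does the answer depend on the number of products and the number of rating levels?} The number of levels can be very large, for instance when users vote with tags or free-form answers.

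We answer both questions for independent products and ratings, at fixed accuracy, in the worst case over catalogs. Write
\begin{equation}\label{eq:kstar}
\begin{gathered}
 L=\min\{n,\ln N\},\qquad \Lambda=1+\ln\min\{m,n\},\\
 k^*=n+\frac{nL}{\sqrt m}+(nL)^{2/3}.
\end{gathered}
\end{equation}
The results are as follows.
\begin{itemize}
\item We construct {\em twin catalogs} whose data are nearly indistinguishable, and identically distributed when $\ln N\ge n$. In one, almost all products have a tie at the top. In the other, almost all have $H=O(\Lambda^3k^*)$ {\em (Section \ref{sec:lower})}.
\item We show that sufficiency and reliability can both be forecast up to $k=\Omega(k^*/\Lambda^2)$, once $N$ and $k$ exceed a constant. So the construction is optimal up to a power of $\Lambda$ {\em (Sections \ref{sec:upper} and \ref{sec:infer})}.
\item For fixed $m$ and $N$ above a constant, we show that resistance to biased users can be assessed down to a fraction of such users of order $1/\sqrt{nL}$, and no further {\em (Section \ref{sec:upper})}.
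\end{itemize}
The scale $nL$ is familiar from work on populations of coins \cite{TKV,VKVK}. The main new content is the joint dependence on $m$, $n$ and $N$.

The model is set up in \S\ref{sec:model}. We state the bounds in \S\ref{sec:analysis} and describe the estimator in \S\ref{sec:infer}. Earlier work is discussed in \S\ref{sec:related}, and \S\ref{sec:concl} concludes. The appendix contains the longer proofs.

\section{Mathematical Model}\label{sec:model}

Let $m\ge2$, $n\ge1$ and $N\ge3$. A product is a probability vector $\alpha=(\alpha_1,\dots,\alpha_m)$, and its ratings are independent draws from $\alpha$, as in \cite[Lemma 1]{XL}. We allow zero entries and ties. The {\em true label} is the smallest index maximizing $\alpha_j$. Put $\Delta=\alpha_{(1)}-\alpha_{(2)}$, and call $H=\alpha_{(1)}/\Delta^2\in[1,\infty]$ the {\em hardness}. Let $R_k(\alpha)$ be the probability that the majority rule, with uniform tie-breaking, returns the true label from $k$ ratings.

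A {\em catalog} is a probability distribution $\pi$ over products. We observe $n$ ratings of each of $N$ products drawn independently from $\pi$. Fix $\eps\in(0,1/10]$. A {\em forecast} is a possibly randomized estimator that, for {\em every} catalog, lands in a specified interval with probability at least $1-\eps$.

\noindent{\bf $\bullet$ Sufficiency at $k$.} Let $S_k(\pi)=\pi(H\le k)$. This is the share of products with $n'\le12k\ln(m/\delta)$. The interval is
\[
 [\,S_k(\pi)-\eps,\ S_{(1+\eps)k}(\pi)+\eps\,].
\]

\noindent{\bf $\bullet$ Reliability at $k$.} Let $R_k(\pi)=\int R_k(\alpha)\,d\pi$. The interval is
\[
 [\,R_k(\pi)-\eps,\ R_k(\pi)+\eps\,].
\]

\noindent{\bf Remark:} Unless stated otherwise, constants $C,C_1,C_2$ and those in $O(\cdot)$ depend only on $\eps$. We write $P_x$ for the Poisson law with mean $x$. The {\em distance} between two laws is their total variation distance. Note that $1\le L\le n$, $\Lambda\le n$ and $k^*\le3n^2$.

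\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Beyond the horizon}\label{sec:lower}

We begin with two catalogs that produce almost the same data but call for opposite conclusions.

\begin{theorem}[Twin Catalogs]\label{thm:twin}
For each $\eps\in(0,1/10]$ there is a $C$ such that, for all $m,n,N$, there are finitely supported catalogs $\pi_0,\pi_1$ with the following properties.
\begin{enumerate}
\item[(a)] Under $\pi_0$, with probability at least $1-\eps$, we have $\Delta=0$. Such a product has $H=\infty$ and $R_k(\alpha)\le1/2$ for every $k$.
\item[(b)] Under $\pi_1$, with probability at least $1-\eps$, we have $H\le C\Lambda^3k^*$, and $R_k(\alpha)\ge1-\eps$ for every $k\ge C\Lambda^4k^*$.
\item[(c)] The two laws of the whole data set are at distance at most $\eps$. If $\ln N\ge n$, they are identical.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof:} See the appendix. \done

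\begin{theorem}[Impossibility]\label{thm:lower}
There is an absolute constant $C$ such that no sufficiency forecast exists at any $k\ge C\Lambda^3k^*$, and no reliability forecast exists at any $k\ge C\Lambda^4k^*$.
\end{theorem}
\noindent{\bf Proof:} Take the twin catalogs with parameter $1/100$. In the respective ranges of $k$,
\[
 S_{(1+\eps)k}(\pi_0)\le0.01,\quad S_k(\pi_1)\ge0.99,\quad
 R_k(\pi_0)\le0.51,\quad R_k(\pi_1)\ge0.98.
\]
The two target intervals are disjoint. A forecast would therefore put the data laws at distance at least $0.8$, contradicting (c). \done

\noindent{\bf Remark:} Theorem \ref{thm:lower} does not depend on allowing ties or zeros. For a given $k$, an arbitrarily small perturbation of the finitely many atoms removes both, keeps the intervals disjoint, and changes the data laws arbitrarily little.

\subsection{Within the horizon}\label{sec:upper}

\noindent{\bf Honest Ratings:} The next theorem shows that the twin catalogs are nearly the best possible example.

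\begin{theorem}[Tightness]\label{thm:upper}
For each $\eps\in(0,1/10]$ there is a $C$ such that both forecasts exist whenever $N\ge C$ and $C\le k\le k^*/(C\Lambda^2)$.
\end{theorem}
\noindent{\bf Proof:} See the appendix. \done

Table \ref{tab} lists four regimes. In the first, $\Lambda$ is bounded, so Theorems \ref{thm:lower} and \ref{thm:upper} match up to constants.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}\hline
Levels & Products & Order of $k^*$\\ \hline\hline
$m$ fixed & any $N$ & $n\min\{n,\ln N\}$\\ \hline
any $m$ & $\ln N\le\sqrt{\min\{m,n\}}$ & $n$\\ \hline
$m\le n^{4/3}$ & $\ln N\ge n$ & $n^2/\sqrt m$\\ \hline
$m\ge n^{4/3}$ & $\ln N\ge n$ & $n^{4/3}$\\ \hline
\end{tabular}
\caption{The forecast horizon.}\label{tab}
\end{table}

\noindent{\bf Remark:} The proof of Theorem \ref{thm:upper} also shows that thresholding the plug-in hardness of \cite{XL} gives a sufficiency forecast when $N\ge C$ and $1\le k\le n/(C\Lambda)$. By the second row of the table, no method extends this range by more than a factor $O(\Lambda^4)$ until the number of products exceeds $\exp\sqrt{\min\{m,n\}}$.

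\medskip
\noindent{\bf Biased Misbehavior:} By \cite[Theorems 4 and 5]{XL}, the critical fraction of biased users who can overturn a product's label is $\varphi=\Delta/(1+\Delta)$. A site with honest data may want to know how many of its products would withstand an attack. A {\em resistance forecast} at $f>0$ has the target interval
\[
 [\,\pi(\varphi\ge2f)-\eps,\ \pi(\varphi\ge f)+\eps\,].
\]

\begin{proposition}\label{prop}
There is a $C$, depending only on $m$ and $\eps$, such that for $N\ge C$ a resistance forecast exists if $f\ge C/\sqrt{nL}$, and none exists if $f\le1/(C\sqrt{nL})$.
\end{proposition}
\noindent{\bf Proof:} See the appendix. \done

\section{Inferring Catalog Statistics}\label{sec:infer}

All our forecasts estimate the probability of an event about ratings that have not been collected. Imagine ratings arriving at unit rate during $[0,K]$, and let $Z_j$ be the set of time stamps of level $j$. The $Z_j$ are independent Poisson processes with rates $\alpha_j$. Let $\succ$ be a measurable, irreflexive and transitive relation on finite subsets of $[0,K]$. Define
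\[
 \mathcal E=\{\exists j:\ Z_j\succ\emptyset\text{ and }Z_j\succ Z_i\text{ for all }i\ne j\},
 \qquad D(\alpha)=\Pr[\mathcal E].
\]

\begin{theorem}[Extrapolation]\label{thm:extra}
For each $\eps\in(0,1/10]$ there is a $C$ with the following property. If $N\ge C$ and $1\le K\le k^*/(C\Lambda)$, then for every such relation there is an estimator that, for every catalog, is within $10\eps$ of $\int D\,d\pi$ with probability at least $1-\eps$.
\end{theorem}
\noindent{\bf Proof:} See the appendix. \done

The estimator has two ingredients. The first converts a Poisson count into one with a larger mean, at the cost of using signed weights.

\begin{lemma}\label{lem:kernel}
For $\rho,\ell\ge1$ there is a real matrix $(T(j,y))_{j,y\ge0}$ whose rows sum to $1$, such that for all $j$ and all $x\ge0$,
\[
 \sum\nolimits_y|T(j,y)|\le e^{11\rho\ell},\qquad \|P_xT-P_{\rho x}\|_1\le e^{-\ell}.
\]
\end{lemma}
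\noindent{\bf Proof:} See the appendix. \done

Paying this weight for every level would be too costly. The second ingredient approximates the indicator of $\mathcal E$ by terms that each involve only $O(\sqrt{\min\{m,K\}})$ levels. With $C_1$ a large constant, put
\[
 m'=\min\{m,\lceil K^2/\eps\rceil\},\quad
 s_0=\min\{m',\lceil C_1K\rceil\},\quad
 \kappa=\lceil\eps^{-1/4}\sqrt{s_0}\,\rceil.
\]
Let $q$ be the polynomial of degree $2\kappa-2$ defined by
\[
 q(s_0\sin^2\theta)=\Big(\frac{\sin\kappa\theta}{\kappa\sin\theta}\Big)^4 .
\]
On a scale with $m'$ levels, set
\[
 \psi=\sum_{j:\,Z_j\succ\emptyset}q(a_j),\qquad a_j=\#\{i\ne j:Z_j\not\succ Z_i\}.
\]
Let $\bar\psi(y)$ be the mean of $\psi$ when each $Z_j$ consists of $y_j$ independent uniform points. Algorithm \ref{alg} handles $K>\eps n$. Smaller $K$ needs no extrapolation.

\begin{algorithm}
\caption{Estimating $\int D\,d\pi$ when $K>\eps n$}\label{alg}
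\begin{algorithmic}[1]
\STATE Take $T$ from Lemma \ref{lem:kernel} with $\rho=K/(\eps n)$ and $\ell=\ln(m'/\eps)$.
\FOR{each product, independently}
\STATE If $m>m'$, merge levels by a uniformly random map to $\{1,\dots,m'\}$.
\STATE Draw $M\sim P_{\eps n}$. If $M>n$, set $\Phi=0$.
\STATE Otherwise let $X_j$ be the count of level $j$ in the first $M$ ratings, and set $\Phi=\sum_y\bar\psi(y)\prod_jT(X_j,y_j)$.
\ENDFOR
\STATE Return the average of the $N$ values of $\Phi$.
\end{algorithmic}
\end{algorithm}

\noindent{\bf Remark:} The algorithm establishes a statistical limit. We make no claim about its running time, and we have not optimized the constants.

\section{Related Work}\label{sec:related}

Finding or certifying the mode of one distribution is studied in \cite{Shah,Jain,CITE}. Our question concerns a population of distributions. For $m=2$, Tian, Kong and Valiant \cite{TKV} and Vinayak et al.\ \cite{VKVK} obtained the Wasserstein rates $1/n$ and $1/\sqrt{n\ln N}$ for learning such a population, in respective ranges of $N$. Their inverse squares give the scale $nL$. The scale $n\ln N$ also appears in recent minimax rates for estimating voting accuracy \cite{Rates}. We claim no novelty for this scale. To our knowledge, the dependence on $m$, the threshold for useful pooling and the $n^{4/3}$ limit have not been determined before.

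Extrapolation by signed weights goes back to Good and Toulmin \cite{GT}. Orlitsky, Suresh and Wu \cite{OSW} extended its range by smoothing. Lemma \ref{lem:kernel} is in this tradition, and uses the classical de la Vall\'ee Poussin kernel.

The closest techniques come from the approximate degree of Boolean functions. The square root of $m$ reflects the approximate degree of OR \cite{NS}, and Lemma \ref{lem:outer} is a version of \v Spalek's dual witness \cite{Spalek}. We combine it with an inner witness that rarely gives false positives, and then apply a small exact correction. This follows the use of dual block composition by Bun, Kothari and Thaler \cite{BKT}. With unlimited products, our horizon corresponds to $n\approx\sqrt k\,\min\{m,k\}^{1/4}$. These are the exponents known for surjectivity \cite{Sherstov,BKT}, and the exponent $3/4$ also arises for distinctness problems \cite{BKT,MTZ}. Those results concern exact counts in a finite list. Here we need small gaps between probabilities, and every value of $N$. We handle both by analyzing Poisson mixtures as entire functions of the square root of the mean.

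\section{Conclusion}\label{sec:concl}

From $n$ independent ratings of each of $N$ independent products, the sufficiency and reliability of the majority rule can be forecast up to $k^*$ and no further. This holds at fixed accuracy, in the worst case, and up to powers of $\Lambda$. On a fixed scale, pooling extends the horizon from $n$ by a factor of order $\min\{n,\ln N\}$. On an unlimited scale, the factor is at most about $n^{1/3}$. The exact powers of $\Lambda$ remain open.

\section*{Appendix}

For a bounded sequence $g$, define the even entire function
\[
 \mathcal Gg(w)=e^{-w^2}\sum_{j\ge0}g(j)\frac{w^{2j}}{j!}.
\]
For real $w$ this is the mean of $g$ under $P_{w^2}$. Since $|w|^2-\operatorname{Re}(w^2)=2(\im w)^2$,
\begin{equation}\label{eq:growth}
 |\mathcal Gg(w)|\le\|g\|_\infty\, e^{2(\im w)^2}.
\end{equation}

\pf{Theorem \ref{thm:twin}}

We need two lemmas. The first hides whether any level is marked.

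\begin{lemma}\label{lem:outer}
Let $r\ge1$, $\beta=\lceil7/\eps\rceil$ and $d=\lfloor\sqrt{r/\beta}\rfloor$. There are laws $A_0,A_1$ on $\{0,1\}^r$ that agree on every set of at most $d$ coordinates, such that $A_b$ gives probability at least $1-\eps$ to vectors with exactly $b$ ones.
\end{lemma}
\noindent{\bf Proof:} Take the $d+2$ nodes $0$, $1$ and $\beta j^2$ for $1\le j\le d$. The divided-difference weights $w_s\propto1/\prod_{s'\ne s}(s-s')$ annihilate polynomials of degree at most $d$. Normalize them by $w_0=1$. Then
\[
 w_1=-\prod_{j=1}^d\frac{\beta j^2}{\beta j^2-1}\le-1,\qquad
 |w_{\beta j^2}|=\frac{2\,(d!)^2}{(\beta j^2-1)(d+j)!(d-j)!}\le\frac4{\beta j^2}.
\]
The weights off $\{0,1\}$ have total absolute value at most $\eps$. The positive and negative parts of $w$ therefore have a common mass of at most $1+\eps$. Normalize each part, draw a size $s$ from it, and choose a uniform vector with $s$ ones. Given $s$, the probability of a pattern on at most $d$ coordinates is a polynomial in $s$ of degree at most $d$. So these marginals agree. \done

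The second lemma hides a small increase in a marked level, while an unmarked level very rarely increases.

\begin{lemma}\label{lem:inner}
Let $r\ge1$, let $J\ge\max\{1,\ln r\}$ be an integer, and let $u\ge J$ and $\lambda\ge J^2/u$. Put
\[
 \gamma=\frac{\eps e^{-6}}{10J\sqrt u},\qquad \lambda'=(\sqrt\lambda+\gamma)^2 .
\]
There are finitely supported laws $\mu_0,\mu_1$ on $[0,\infty)$ with
\[
 \mu_0\{\lambda\}\ge1-\eps,\qquad \mu_0(\lambda,\infty)\le\eps/r,\qquad \mu_1\{\lambda'\}\ge1-\eps,
\]
whose mixtures $\int P_x\,d\mu_0$ and $\int P_x\,d\mu_1$ are at distance at most $e^{-u}$.
\end{lemma}
\noindent{\bf Proof:} Let $\omega(x)=1$ for $x\le\lambda$ and $\omega(x)=r$ otherwise. Let $\mathcal C\subset\ell_1$ consist of all vectors $\int P_x\,d\nu+v$, where $\nu$ is a finitely supported signed measure with $\int\omega\,d|\nu|\le\eps$, and $\|v\|_1\le e^{-u}$. We claim that $P_{\lambda'}-P_\lambda\in\mathcal C$.

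Suppose not. The set $\mathcal C$ is convex and symmetric, and contains a ball around $0$. By the Hahn--Banach theorem, some bounded $g$ satisfies $|\langle g,\cdot\rangle|\le1$ on $\mathcal C$ and $\langle g,P_{\lambda'}-P_\lambda\rangle\ge1$. In particular $\|g\|_\infty\le e^u$. With $G=\eps\,\mathcal Gg$ and $w_0=\sqrt\lambda$, we get
\begin{equation}\label{eq:sep}
 |G|\le r\text{ on }\mathbb R,\qquad |G|\le1\text{ on }[0,w_0],\qquad G(w_0+\gamma)-G(w_0)\ge\eps .
\end{equation}
By (\ref{eq:growth}), $|G|\le e^{3u}$ on the strip $|\im w|\le\sqrt u$. The three-lines theorem gives $|G(w)|\le re^{3\sqrt u|\im w|}$ there. Hence $|G|\le e^{4J}$ on the disc of radius $J/\sqrt u\le\sqrt u$ around $w_0$.

Let $p$ be the Taylor polynomial of $G$ of degree $J$ at $w_0$, and let $a=e^{-6}J/\sqrt u\le w_0$. Cauchy's estimates give
\[
 |G(w)-p(w)|\le e^{4J}\sum_{i>J}e^{-6i}\le1\qquad\text{for }|w-w_0|\le a.
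\]
So $|p|\le2$ on $[w_0-a,w_0]$. Repeated use of Markov's inequality for polynomials gives $|p^{(i)}(w_0)|\le2(2J^2/a)^i$. Schwarz's lemma gives $|(G-p)(w_0+\gamma)|\le\gamma/a$. Since $\gamma=\eps a/(10J^2)$,
\[
 |G(w_0+\gamma)-G(w_0)|\le2(e^{\eps/5}-1)+\eps/10<\eps .
\]
This contradicts (\ref{eq:sep}) and proves the claim.

Write $P_{\lambda'}-P_\lambda=\int P_x\,d\nu+v$ as above. The positive measures $\delta_\lambda+\nu^+$ and $\delta_{\lambda'}+\nu^-$ have masses in $[1,1+\eps]$. Their Poisson mixtures differ by $v$, so their masses differ by at most $\|v\|_1$. Let $\mu_0,\mu_1$ be their normalizations. The normalized mixtures differ by at most $2\|v\|_1$ in $\ell_1$, which gives the distance bound. The other three bounds follow from $\int\omega\,d|\nu|\le\eps$. \done

\noindent{\bf Step 1: The catalogs.} Take
\[
 r=\min\{\lfloor m/2\rfloor,\lceil(nL)^{2/3}/\Lambda\rceil\},\qquad
 J=\lceil2\Lambda\rceil,\qquad t=2L+\ln(3/\eps).
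\]
With $d$ from Lemma \ref{lem:outer}, put
\[
 \lambda=\frac{2(n+t)}r,\qquad u=J+\frac t{d+1}+\frac{J^2}\lambda .
\]
Since $r\le\min\{m,n^2\}$, we have $J\ge\ln r$, so Lemma \ref{lem:inner} applies.

To draw a product from $\pi_b$, draw $\xi\sim A_b$, and then draw $x_j\sim\mu_{\xi_j}$ independently for $j\le r$. Set $x_j=\lambda$ for $r<j\le2r$ and $x_j=0$ for $j>2r$. The product is $\alpha=x/\|x\|_1$.

\medskip\noindent{\bf Step 2: Their hardness.} Under $\pi_0$, with probability at least $1-3\eps$, we have $\xi=0$, all $x_j\le\lambda$, and $x_1=\lambda$. Levels $1$ and $r+1$ then tie at the top.

Under $\pi_1$, with probability at least $1-3\eps$, one coordinate equals $\lambda'$ and the others are at most $\lambda$. As $\gamma\le\sqrt\lambda$, we then have $\|x\|_1\le5r\lambda$. Therefore
\[
 H\le\big(\sqrt{\alpha_{(1)}}-\sqrt{\alpha_{(2)}}\big)^{-2}\le h:=5r\lambda/\gamma^2=O(\Lambda^2r\lambda u).
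\]
Now $r\lambda=O(n)$, $t=O(L)$ and $d+1>\sqrt{r/\beta}$, so
\[
 r\lambda u=O\big(n\Lambda+nL/\sqrt r+r\Lambda^2\big).
\]
The choice of $r$ gives
\[
 \frac{nL}{\sqrt r}\le\frac{\sqrt3\,nL}{\sqrt m}+\sqrt\Lambda\,(nL)^{2/3},\qquad
 r\Lambda^2\le\Lambda(nL)^{2/3}+\Lambda n .
\]
Hence $h=O(\Lambda^3k^*)$. By the Chernoff bound, another level $j$ ties or beats the true label in $k$ ratings with probability at most $(1-(\sqrt{\alpha_{(1)}}-\sqrt{\alpha_j})^2)^k$. At most $2r$ levels can occur, so $1-R_k(\alpha)\le2re^{-k/h}$. This is at most $\eps$ for $k\ge C\Lambda^4k^*$.

\medskip\noindent{\bf Step 3: Their data.} First suppose that we observe independent counts $X_j\sim P_{x_j}$. Write the two mixtures of Lemma \ref{lem:inner} as $(1-\eta)Q+\eta Q_b$, with a common law $Q$ and $\eta\le e^{-u}$. Each of the first $r$ coordinates uses the second component with probability $\eta$, independently of the others and of $\xi$. Condition on the set of coordinates that do so. If it has at most $d$ elements, the two count laws agree by Lemma \ref{lem:outer}. Their distance is therefore at most $(re^{-u})^{d+1}\le e^{-t}$.

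List the counted ratings in random order and keep the first $n$. Given $x$ and given that there are at least $n$, this produces $n$ independent draws from $\alpha$. We always have $\|x\|_1\ge r\lambda$, so there are too few with probability at most $2^ne^{-r\lambda/2}\le e^{-t}$. Consequently the laws $\pi_b^{(n)}=\int\alpha^{\otimes n}d\pi_b$ are at distance at most $3e^{-t}=\eps e^{-2L}$. If $\ln N<n$, then $L=\ln N$, and summing over the $N$ products proves (c).

\medskip\noindent{\bf Step 4: Exact equality when $L=n$.} For a rating sequence $s=(s_1,\dots,s_n)$, let $U_s$ be the law of a uniform reordering of $s$. Let $e_j$ be the $j$th unit vector. Inclusion--exclusion gives
\[
 U_s=\frac1{n!}\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}(-1)^{n-|I|}\,|I|^n
 \Big(\frac1{|I|}\sum_{i\in I}e_{s_i}\Big)^{\otimes n}.
\]
The coefficients have total absolute value at most $2^nn^n/n!\le e^{2n}$.

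The difference $\tau=\pi_1^{(n)}-\pi_0^{(n)}$ is exchangeable, so $\tau=\sum_s\tau(s)U_s$. Also $\|\tau\|_1\le2\eps e^{-2n}$. Hence $\tau=\int\alpha^{\otimes n}d\zeta$ for a finitely supported signed measure $\zeta$ of norm at most $2\eps$. Its total mass is zero, so $\zeta^+$ and $\zeta^-$ have a common mass $z\le\eps$. Replace the catalogs by
\[
 (\pi_0+\zeta^+)/(1+z)\qquad\text{and}\qquad(\pi_1+\zeta^-)/(1+z).
\]
Their laws of $n$ ratings coincide, and the conclusions of Step 2 still hold with probability at least $1-4\eps$. Running the construction with $\eps/4$ proves the theorem. \done

\pf{Lemma \ref{lem:kernel}}

Let $\phi$ be a real sequence with $\|\phi\|_\infty\le1$, and let $G(w)=\mathcal G\phi(\sqrt\rho\,w)$. Put $b=\sqrt{\ell/\rho}$, $\sigma=3\sqrt{\rho\ell}$ and
\[
 V(t)=\frac{\cos\sigma t-\cos2\sigma t}{\pi\sigma t^2}
 =\frac{2\sin(3\sigma t/2)\sin(\sigma t/2)}{\pi\sigma t^2}.
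\]
Then $\int_{\mathbb R}V=1$. From $|\sin z|\le\min\{1,|z|\}e^{|\im z|}$ we get $\int_{\mathbb R}|V(t+iy)|\,dt\le3e^{2\sigma|y|}$. So $\widetilde G(w)=\int_{\mathbb R}G(t)V(w-t)\,dt$ is even and entire, with
\begin{equation}\label{eq:smooth}
 |\widetilde G(w)|\le3e^{2\sigma|\im w|}\le3e^{\sigma^2+(\im w)^2}.
\end{equation}

For real $w$, write $\widetilde G(w)=\int G(w-t)V(t)\,dt$ and move the contour to $\im t=-b$. Split $V=V_++V_-$, where
\[
 V_\pm(t)=\frac{e^{\pm i\sigma t}-e^{\pm2i\sigma t}}{2\pi\sigma t^2}.
\]
Move the $V_+$ integral to $\im t=b$. The pole at $0$ contributes exactly $G(w)$. On $\im t=\pm b$ we have $|V_\pm(t)|\le e^{-3\ell}/(\pi\sigma|t|^2)$, and $|G(w-t)|\le e^{2\ell}$ by (\ref{eq:growth}). Thus
\begin{equation}\label{eq:approx}
 |\widetilde G(w)-G(w)|\le\frac{2e^{-\ell}}{\sigma b}\le e^{-\ell}\qquad(w\in\mathbb R).
\end{equation}

Since $\widetilde G$ is even, we can define $g$ by $e^z\widetilde G(\sqrt z)=\sum_jg(j)z^j/j!$. We have $|g(0)|\le3$. For $j\ge1$, apply Cauchy's formula on the circle $z=je^{i\theta}$. There $(\im\sqrt z)^2=j\sin^2(\theta/2)$ and $\operatorname{Re}z=j-2j\sin^2(\theta/2)$. Using (\ref{eq:smooth}), $j!\le e\sqrt j\,(j/e)^j$ and $\sin^2(\theta/2)\ge\theta^2/\pi^2$, we obtain
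\[
 |g(j)|\le e\sqrt j\cdot\frac{3e^{\sigma^2}}{2\pi}\int_{-\pi}^{\pi}e^{-j\theta^2/\pi^2}d\theta
 \le\frac{3e\sqrt\pi}2\,e^{9\rho\ell}\le e^{11\rho\ell}.
\]
The map $\phi\mapsto g(j)$ is linear. By dominated convergence it is continuous under bounded pointwise limits. So $g(j)=\sum_yT(j,y)\phi(y)$ for a matrix $T$ with the stated row norms. Taking $\phi=1$ gives $g=1$, so the rows sum to $1$. Finally, the mean of $g$ under $P_x$ is $\widetilde G(\sqrt x)$. Taking the supremum over $\phi$ in (\ref{eq:approx}) gives the $\ell_1$ bound. \done

\pf{Theorem \ref{thm:extra}}

\noindent{\bf Case 1:} $K\le\eps n$. For each product draw $M\sim P_K$. If $M\le n$, give the first $M$ ratings uniform time stamps and record the indicator of $\mathcal E$. Otherwise record $0$. The bias is at most $\Pr[M>n]\le\eps$. For $N\ge\eps^{-3}$, Chebyshev's inequality applied to the average finishes this case.

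\medskip\noindent{\bf Case 2:} $K>\eps n$. We analyze Algorithm \ref{alg}. Take $C\ge3/\eps$. The hypothesis bounds $K$ by $3/(C\Lambda)$ times the largest term of $k^*$, and that term cannot be $n$. Either of the other two terms gives
\begin{equation}\label{eq:budget}
 K\Lambda\sqrt{\min\{m,K\}}\le3nL/C .
\end{equation}

\noindent{\em Merging levels.} The event $\mathcal E$ depends only on the list of nonempty $Z_j$. The expected number of pairs of ratings in $[0,K]$ is $K^2/2$. So when $m>m'$, two occupied levels are merged with probability at most $K^2/(2m')\le\eps$. Merging thus adds a bias of at most $\eps$. From now on $\alpha$ denotes the product on $m'$ levels.

\medskip\noindent{\em Approximating the event.} We have $q(0)=1$ and $0\le q(s)\le\eps/s^2$ for $1\le s\le s_0$. Suppose that at most $s_0$ of the $Z_j$ are nonempty. Then every $a_j$ occurring in $\psi$ is at most $s_0$.

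List the indices occurring in $\psi$ so that no later one dominates an earlier one. The first contributes $1$ if $\mathcal E$ holds, and at most $\eps$ otherwise. For $i\ge2$, the $i$th has $a_j\ge i-1$. Hence
\[
 |\psi-\mathbf 1_{\mathcal E}|\le\eps(1+\pi^2/6)\le3\eps .
\]
Let $\chi(y)$ be the probability of $\mathcal E$ given the counts $y$, and let $\|y\|_0$ be the number of nonzero counts. We have shown that $|\bar\psi-\chi|\le3\eps$ and $|\bar\psi|\le2$ when $\|y\|_0\le s_0$.

Expanding $q$ shows that $\bar\psi$ is a sum of functions of at most $d=2\kappa-1=O(\sqrt{s_0})$ coordinates each. Choose $C_1$ so large that, whenever $s_0<m'$ and hence $s_0=\lceil C_1K\rceil$,
\begin{equation}\label{eq:C1}
 d\le s_0,\qquad 2(1+2s)^d+1\le2^s\ \ (s\ge s_0),\qquad 2^{-s_0}e^{3K+1}\le\eps .
\end{equation}
Let $y^I$ be $y$ with the coordinates outside $I$ set to zero, and define
\[
 \psi_I(y)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\bar\psi(y^{I'}).
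\]
M\"obius inversion gives $\bar\psi=\sum_I\psi_I$. The term $\psi_I$ depends only on the coordinates in $I$. It vanishes if $|I|>d$, or if $y_i=0$ for some $i\in I$. The remaining terms have $|I|\le s_0$, and so $|\psi_I|\le2^{|I|+1}$. It follows that $|\bar\psi(y)|\le2(1+2\|y\|_0)^d$. By (\ref{eq:C1}), for every $y$,
\begin{equation}\label{eq:point}
 |\bar\psi(y)-\chi(y)|\le3\eps+\mathbf 1\{s_0<m'\}\,2^{-s_0}4^{\|y\|_0}.
\end{equation}

\noindent{\em Size of the statistic.} Let $\Phi_0(X)=\sum_y\bar\psi(y)\prod_jT(X_j,y_j)$. The rows of $T$ sum to $1$, so $\psi_I$ contributes at most $2(2e^{11\rho\ell})^{|I|}$ in absolute value. Therefore
\[
 |\Phi_0|\le e^W:=2(1+2m'e^{11\rho\ell})^d .
\]
We have $\ell=O(\Lambda)$ because $K\le3n^2$, and $d=O(\sqrt{\min\{m,K\}})$. So (\ref{eq:budget}) gives $W=O(d\rho\ell)\le L/3$ for large $C$. Also $W\ge11\ell\ge3\ln(1/\eps)$.

\medskip\noindent{\em Bias.} First ignore the restriction $M\le n$. The counts $X_j\sim P_{\eps n\alpha_j}$ are then independent, and $E[\Phi_0]=\int\bar\psi\,d\widetilde Q$, where $\widetilde Q=\bigotimes_j(P_{\eps n\alpha_j}T)$. Each factor is within $\eps/m'$ of $P_{K\alpha_j}$ in $\ell_1$. Hence
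\[
 \Big|\int\chi\,d\widetilde Q-D(\alpha)\Big|\le e^\eps-1\le2\eps .
\]
By (\ref{eq:point}) and (\ref{eq:C1}),
\[
 \int|\bar\psi-\chi|\,d|\widetilde Q|
 \le3\eps e^\eps+\mathbf 1\{s_0<m'\}\,2^{-s_0}\prod_j\Big(1+3K\alpha_j+\frac{4\eps}{m'}\Big)\le5\eps .
\]
Since $\Pr[M>n]\le(e\eps)^n\le e^{-n}$, the restriction changes the mean by at most $e^{W-n}\le e^{-2W}\le\eps$. Including the merging step, the bias is at most $9\eps$.

The average has variance at most $e^{2W}/N\le e^{-W}\le\eps^3$. Chebyshev's inequality completes the proof. \done

\pf{Theorem \ref{thm:upper}}

We use two elementary estimates.

\begin{lemma}\label{lem:conc}
Let $Y_1,\dots,Y_m$ be Poisson or binomial, with means $\lambda_j$ summing to $K$. For $s\ge3$,
\[
 \Pr\Big[\max_j\big|\sqrt{Y_j}-\sqrt{\lambda_j}\big|>s\Big]\le2\min\{m,K\}\,e^{-s^2}.
\]
\end{lemma}
\noindent{\bf Proof:} The Chernoff exponent satisfies $y\ln(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$. So each level fails with probability at most $2e^{-s^2}$. If $\lambda_j\le1$, failure requires $Y_j\ge i:=\lceil s^2\rceil\ge9$. This has probability at most $\lambda_j^i/i!\le\lambda_je^{-s^2}$. Summing $2\min\{1,\lambda_j\}e^{-s^2}$ over $j$ gives the claim. \done

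\begin{lemma}\label{lem:step}
For all $\alpha$ and $t\ge2$, we have $|R_{t+1}(\alpha)-R_t(\alpha)|=O(\sqrt{\ln t}/t)$, with an absolute constant.
\end{lemma}
\noindent{\bf Proof:} Let level $1$ be the true label. After $t$ ratings, let $Y_j$ be the counts and $B$ the set of leaders, and pick a winner uniformly from $B$. If the next rating lies in $B$, make it the winner. Otherwise keep the old winner. The result is a leader after $t+1$ ratings. Given the final counts, it is uniform among the leaders, because swapping two levels with equal counts preserves the conditional law. Hence
\[
 R_{t+1}-R_t=E\Big[\frac{\mathbf 1\{1\in B\}}{|B|}\sum_{j\in B}(\alpha_1-\alpha_j)\Big].
\]
(A one-step formula of this kind appears in \cite{Dyn}.) Only the event $Y_1=\max_{j\ne1}Y_j$ contributes. If $\alpha_1\ge3/4$, it has probability at most $e^{-t/8}$ by Hoeffding's inequality.

Otherwise, condition on the infinite sequence of ratings different from $1$. Then $Y_1$ is still binomial, and $Y_1-\max_{j\ne1}Y_j$ is strictly increasing in $Y_1$. So the event has probability at most the largest binomial atom, which is $O(1/\sqrt{t\alpha_1})$. Apply Lemma \ref{lem:conc} with $s^2=9+2\ln t$. Outside an event of probability $1/t$, any $j$ tied with level $1$ has $\alpha_1-\alpha_j\le4s\sqrt{\alpha_1/t}$. The expectation is therefore $O(s/t)$. \done

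Let $s^2=C_2\Lambda$, with $C_2$ so large that $s\ge3$ and $2\min\{m,3n^2\}e^{-s^2}\le\eps$. Both constructions below use $K=O(k\Lambda)$. For large $C$, Theorem \ref{thm:extra} therefore applies and $K\le3n^2$. We obtain errors that are absolute multiples of $\eps$, and rescaling $\eps$ then gives the theorem.

\medskip\noindent{\bf Sufficiency.} Let $K=k(32s/\eps)^2$ and $\theta=\sqrt{K/k}-4s>0$. Say that $Z\succ Z'$ if $|Z|>0$ and $|Z|-|Z'|\ge\theta\sqrt{|Z|}$. This relation is irreflexive and transitive.

Define $\Gamma(a,b)=a-b^2/a$ on $0\le b\le a$, with $\Gamma(0,0)=0$. Both partial derivatives are at most $2$ in absolute value. If $Y_{(1)}\ge Y_{(2)}$ are the two largest counts, then $\mathcal E$ is the event $\Gamma(\sqrt{Y_{(1)}},\sqrt{Y_{(2)}})\ge\theta$. By Lemma \ref{lem:conc}, with probability at least $1-\eps$ this statistic is within $4s$ of
\[
 \Gamma\big(\sqrt{K\alpha_{(1)}},\sqrt{K\alpha_{(2)}}\big)=\sqrt{K/H}.
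\]
Also $\sqrt{K/k}-\sqrt{K/((1+\eps)k)}\ge8s$. So $D\ge1-\eps$ when $H\le k$, and $D\le\eps$ when $H>(1+\eps)k$. Thus
\[
 S_k(\pi)-\eps\le\int D\,d\pi\le S_{(1+\eps)k}(\pi)+\eps ,
\]
and Theorem \ref{thm:extra} gives the forecast. If $n\ge k(32s/\eps)^2$, the same argument applies directly to the observed counts with $K=n$. This proves the remark on the plug-in method.

\medskip\noindent{\bf Reliability.} Let $K'=8ks^2/\eps^2$ and $K=k+K'$. Say that $Z$ beats $Z'$ in a time window if it has more points there, or the same positive number and an earlier first point. Let $Z\succ Z'$ if $Z$ beats $Z'$ in both $[0,k]$ and $(k,K]$. This relation is also irreflexive and transitive. Let $w_j$ and $w'_j$ be the probabilities that level $j$ beats all others in the first and second window. By independence, $D=\sum_jw_jw'_j$.

Let level $1$ be the true label. By Lemma \ref{lem:conc}, with probability at least $1-2\eps$ the second window is nonempty and its winner $j$ satisfies $\sqrt{\alpha_1}-\sqrt{\alpha_j}\le2s/\sqrt{K'}$. In the first window, the laws of the processes before and after swapping $\alpha_1$ and $\alpha_j$ have Hellinger affinity $A=\exp(-k(\sqrt{\alpha_1}-\sqrt{\alpha_j})^2)$. Their distance is at most $\sqrt{1-A^2}$. For such $j$, therefore,
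\[
 |w_j-w_1|\le\sqrt{2k}\,(\sqrt{\alpha_1}-\sqrt{\alpha_j})\le\eps .
\]
It follows that $|D-w_1|\le3\eps$.

The first window contains $M\sim P_k$ ratings. Given $M\ge1$, level $1$ wins it with probability $R_M(\alpha)$, since the time stamps break ties uniformly. By Lemma \ref{lem:step},
\[
 |w_1-R_k(\alpha)|\le\Pr[|M-k|>k/2]+O\Big(\frac{\sqrt{\ln k}}k\Big)E|M-k|
 =O\Big(\sqrt{\frac{\ln k}k}\Big).
\]
This is at most $\eps$ for $k\ge C$. Hence $|\int D\,d\pi-R_k(\pi)|\le4\eps$, and Theorem \ref{thm:extra} gives the forecast. \done

\pf{Proposition \ref{prop}}

Here constants may depend on $m$, so $\Lambda=O(1)$ and $k^*=\Theta(nL)$.

Take the twin catalogs with parameter $1/100$. Under $\pi_0$, we have $\varphi=0$ with probability at least $0.99$. Under $\pi_1$, with probability at least $0.99$,
\[
 \varphi\ge\frac\Delta2\ge\frac1{2\sqrt{mH}}=\Omega\Big(\frac1{\sqrt{nL}}\Big).
\]
Impossibility follows as in Theorem \ref{thm:lower}.

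For the positive part, the output $0$ is valid if $f>1/4$, because $\varphi\le1/2$. Otherwise put $g=f/(1-f)$. Then $\varphi<f$ implies $\Delta<g$, and $\varphi\ge2f$ implies $\Delta\ge2g$. Let $K=16/(\eps g^2)$, and let $Z\succ Z'$ if $|Z|-|Z'|\ge3gK/2$.

By Chebyshev's inequality and a union bound, all counts are within $gK/4$ of their means with probability at least $1-\eps$. So $D\ge1-\eps$ when $\varphi\ge2f$, and $D\le\eps$ when $\varphi<f$. For $f\ge C/\sqrt{nL}$, Theorem \ref{thm:extra} applies, and rescaling $\eps$ gives the forecast. \done

\end{document}
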